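# Deviation-Optimal Learning with $f$-Divergence Regularization from Two or More Empirical Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) sees the data only through the empirical risk function. For every $f$, the predictor obtained by averaging its solution can have an excess risk of order $n^{-1/2}$ with constant probability, whereas the optimal rate for $M$ models and $n$ data points is $\log(M)/n$. It is shown that the empirical risks of the two halves of the dataset suffice to attain the optimal rate. More generally, when only the empirical risks of $k\ge2$ equal parts are observed, the minimax excess squared risk at confidence $1-\delta$ is of order
$$\delta^{-2/(k-1)}\,\frac{\log M}{n},$$
up to absolute constants, once $M$ and $n$ exceed explicit thresholds. This rate is attained by averaging two ERM-$f$DR solutions, the second of which is selected by comparing dual values. The upper bound extends to arbitrary sets of models and to all bounded exp-concave losses.

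## I. Introduction

In empirical risk minimization with $f$-divergence regularization (ERM-$f$DR), a probability measure on the set of models is chosen by balancing its expected empirical risk against its divergence from a reference measure [1]–[3]. The dual of this problem and exact expressions for the expected generalization error are derived in [1]. The test risks induced by several divergences are compared numerically in [2]. These works leave open whether such algorithms can learn at the optimal rate with high probability.

The standard benchmark for this question is model selection aggregation [4], in which an average of $M$ predictors must compete with the best one. For the bounded squared loss, the optimal excess risk at confidence $1-\delta$ is of order $\log(M/\delta)/n$. The Gibbs algorithm has recently been proved optimal in expectation [5], but it is suboptimal in probability at every temperature [5]–[7]. Fast rates in probability are achieved by the star and midpoint estimators [8]–[10], minimization over a preselected convex hull [11], $Q$-aggregation [7], [12], and second-order online methods [13]. All of them use information that an empirical risk function does not contain: distances between predictors, risks of their averages, or losses on individual data points.

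This paper determines what can be achieved when the learner has only the empirical risk functions of $k$ disjoint datasets, as when $k$ sites each report one score per model. Section III formulates the problem and shows that the choice of $f$ alone does not resolve it. Section IV constructs an algorithm from two ERM-$f$DR solutions. Section V proves that it attains the optimal value of the *population* ERM-$f$DR problem up to a remainder of order $1/n$, without any Bernstein or margin condition. Section VI gives the matching converse. Thus, two datasets suffice at any fixed confidence level. For large $M$ and $n$, a number of datasets of order $\log(1/\delta)$, independent of $M$, is necessary and sufficient for the rate $\log(M/\delta)/n$.

Several ingredients have precedents. Averaging a pilot solution with a second solution, so that the curvature of the loss offsets an empirical process, is the idea of [8]–[10]. Combinations of empirical risks with negative coefficients appear in [14], where variation across datasets is penalized; here it is rewarded. Optimism through inflated noise is familiar from Thompson sampling [15]. Lemma 3 follows the principle behind confidence intervals from a single observation [16], and Lemma 5 is a standard PAC-Bayesian argument [17]. The algorithm, Theorems 1 and 2, and the dependence on $k$ in Theorem 3 appear to be new.

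## II. Preliminaries

Let $\mathcal M$ be a measurable space, let $Q$ be a probability measure on it, and let $\triangle_Q(\mathcal M)$ be the set of probability measures $P\ll Q$. For a bounded measurable function $F$, write $F(P)=\int F\,\mathrm dP$ and $F(P-P')=F(P)-F(P')$. Logarithms are natural.

**Definition 1 ($f$-divergence [18]).** Let $f:(0,\infty)\to\mathbb R$ be convex, with $f(1)=0$, and extend it to zero by its limit. For $P\in\triangle_Q(\mathcal M)$,
$$\mathsf D_f(P\|Q)=\int f\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)\,\mathrm dQ .$$
The relative entropy $\mathsf D(P\|Q)$ is the case $f(u)=u\log u$.

Given $\lambda>0$, the ERM-$f$DR problem with cost $F$ is
$$\mathsf V(F)=\inf_{P\in\triangle_Q(\mathcal M)}\big\{F(P)+\lambda\mathsf D_f(P\|Q)\big\},\tag{1}$$
and a solution is denoted by $P_F$. Suppose that $f$ is strictly convex and differentiable, and that $\dot f^{-1}(-(\beta+F)/\lambda)$ is a positive probability density with respect to $Q$ for some $\beta$. Then the duality argument of [1, Lemma 1] gives
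$$\mathsf V(F)=-\min_{\beta\in\mathbb R}\Big\{\beta+\lambda\int f^*\Big(-\frac{\beta+F}{\lambda}\Big)\mathrm dQ\Big\},\tag{2}$$
where $f^*$ is the Legendre-Fenchel transform of $f$. Equality (2) serves to evaluate the algorithm below, but none of the proofs depends on it.

## III. Problem Formulation

A model $\theta\in\mathcal M$ assigns the label $h(\theta,x)\in\mathcal Y$ to a pattern $x\in\mathcal X$. Given a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$, let $\ell_\theta(x,y)=\ell(h(\theta,x),y)$, which is assumed to be jointly measurable.

There are $k$ datasets of $m$ points each. All $n=km$ points are independent copies of a pair $Z=(X,Y)$. The empirical risk function $\mathsf L_a$ assigns to $\theta$ the average of $\ell_\theta$ over dataset $a$. The pooled empirical risk, the population risk, and the generalization gaps are
$$\bar{\mathsf L}=\frac1k\sum_{a=1}^k\mathsf L_a,\qquad \mathsf L(\theta)=\mathbb E[\ell_\theta(Z)],\qquad \xi_a=\mathsf L-\mathsf L_a,\qquad\bar\xi=\mathsf L-\bar{\mathsf L}.$$

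Sampling a model from $P$ incurs the risk $\mathsf L(P)$. When $\mathcal Y$ is convex, averaging the predictions incurs the risk
$$\mathsf R(P)=\mathbb E\Big[\ell\Big(\int h(\theta,X)\,\mathrm dP(\theta),\,Y\Big)\Big].$$
The *disagreement* between two probability measures is
$$\mathsf d(P,P')=\iint\mathbb E\big[(\ell_\theta(Z)-\ell_\nu(Z))^2\big]\,\mathrm dP(\theta)\,\mathrm dP'(\nu).$$
In these definitions, $Z$ is a fresh data point.

The following assumptions are used where indicated:

- $(a)$ The problems (1) that the algorithm solves have solutions, chosen measurably in the data.
- $(b)$ There are $\kappa_0,\kappa_1\ge0$ such that $\mathsf D(P\|Q)\le\kappa_1\mathsf D_f(P\|Q)+\kappa_0$ whenever $\mathsf D_f(P\|Q)<\infty$.
- $(c)$ The set $\mathcal Y$ is a compact convex subset of a Euclidean space, and for some $\alpha\in(0,1]$, the function $\exp(-\alpha\ell(\cdot,y))$ is concave for every $y$.

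Assumption $(a)$ holds for the relative entropy, and for every $f$ when $\mathcal M$ is finite. Assumption $(b)$ holds with $(\kappa_0,\kappa_1)=(0,1)$ for the relative entropy and for the $\chi^2$ and Jeffreys divergences. It holds for every $f$, with $(\kappa_0,\kappa_1)=(\log M,0)$, when $Q$ is uniform on $M$ models. The squared loss on $[0,1]$ satisfies $(c)$ with $\alpha=1/2$.

**Definition 2 (Minimax Excess Risk from $k$ Empirical Risks).** Let $\mathcal M=\{1,\dots,M\}$ with $M\ge2$, let $\mathcal Y=[0,1]$, and let $\ell$ be the squared loss. A *rule* is a measurable map from the table $(\mathsf L_a(j))_{a,j}\in\mathbb R^{k\times M}$ to a probability vector $w$ on $\mathcal M$. It may depend on $k,n,M$ and $\delta$. Its excess risk is $\mathsf R(w)-\min_j\mathsf L(j)$. The number $\varepsilon_k(n,M,\delta)$ is the infimum of all $\varepsilon$ for which some rule satisfies
$$\Pr\big[\mathsf R(w)-\min_j\mathsf L(j)>\varepsilon\big]\le\delta$$
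for every $\mathcal X$, every $h$, and every distribution of $Z$.

A rule is called *monotone* if $w_i\ge w_j$ whenever $\mathsf L_a(i)<\mathsf L_a(j)$ for all $a$. Let $Q$ be uniform and let $F$ be a convex combination of $\mathsf L_1,\dots,\mathsf L_k$. Then $P_F$ is monotone, since otherwise exchanging two weights would lower the objective in (1). Mixtures of such solutions are monotone as well. The next lemma adapts the argument of [7, Proposition 2.1].

**Lemma 1.** *For every $k\ge1$ and every monotone rule, there is a problem in which the excess risk is at least $\frac1{544}\min\{M/m,\,m^{-1/2}\}$ with probability at least $(3/32)^k$.*

*Proof:* See Appendix C-A. ∎

Taking $k=1$ and $M\ge\sqrt n$ shows that ERM-$f$DR on the pooled data, with uniform $Q$, has an excess risk of order at least $n^{-1/2}$ with constant probability. This holds for every $f$, even if $\lambda$ depends on the data. When $\delta<(3/32)^k$ and $M\ge\sqrt m$, a fast rate therefore requires sometimes favoring a model that is worse on *every* dataset.

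## IV. Extrapolated ERM-$f$DR Problem

From here on, $k\ge2$ and $\delta\in(0,1)$. Define
$$\tau=\delta^{-1/(k-1)},\qquad A=4000\,\tau,\qquad r=\lceil 2k/A\rceil .\tag{3}$$
Either $r=1$ or $r\le4k/A$. Hence,
$$r\le k/2,\qquad k/r\le A/2 .\tag{4}$$

**Definition 3 (Extrapolated ERM-$f$DR Algorithm).**

1. Compute the pilot $P_0=P_{\mathsf L_0}$, where $\mathsf L_0=\frac1r\sum_{a=1}^r\mathsf L_a$.
2. For each $\sigma\in\{-1,1\}^k$, form the extrapolated risk
$$F_\sigma=\bar{\mathsf L}-\frac{3A}{k}\sum_{a=1}^k\sigma_a(\mathsf L_a-\bar{\mathsf L}).$$
3. Choose $\hat\sigma$ minimizing $\mathsf V(F_\sigma)-F_\sigma(P_0)$, and let $P_1=P_{F_{\hat\sigma}}$.
4. Return $\bar P=\frac12(P_0+P_1)$.

For $k=2$, the pilot uses the first dataset, and the extrapolated risks other than $\bar{\mathsf L}$ are $\bar{\mathsf L}\pm\frac{3A}2(\mathsf L_1-\mathsf L_2)$. When (2) applies, Step 3 compares the values of $2^k$ one-dimensional convex problems. For the relative entropy, it selects the Gibbs measure $P_{F_\sigma}$ that maximizes $\mathsf D(P_0\|P_{F_\sigma})$.

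The effect of Step 3 is described by the *spread*
$$\mathsf S(P)=\frac1k\sum_{a=1}^k\big|(\mathsf L_a-\bar{\mathsf L})(P-P_0)\big|,$$
which measures how much the risk difference between $P$ and $P_0$ varies across the datasets.

**Lemma 2.** *Under Assumption $(a)$, the measure $P_1$ minimizes*
$$\bar{\mathsf L}(P)+\lambda\mathsf D_f(P\|Q)-3A\,\mathsf S(P)$$
*over $\triangle_Q(\mathcal M)$.*

*Proof:* Optimizing each sign separately gives
$$\min_\sigma F_\sigma(P-P_0)=\bar{\mathsf L}(P-P_0)-3A\,\mathsf S(P).$$
By (1) and Step 3, the pair $(\hat\sigma,P_1)$ minimizes $F_\sigma(P-P_0)+\lambda\mathsf D_f(P\|Q)$ jointly in $(\sigma,P)$. Minimizing over $\sigma$ first proves the claim. ∎

## V. Analysis of the Population Risk

Let $\xi_0=\mathsf L-\mathsf L_0$. The next lemma bounds the generalization gap of the pilot, relative to any fixed measure, by an observable quantity. It contains no complexity term and no variance term.

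**Lemma 3.** *Under Assumption $(a)$, for every fixed $P\in\triangle_Q(\mathcal M)$, with probability at least $1-\delta/2$,*
$$|\xi_0(P_0-P)|\le A\max\{\mathsf S(P),\,1/m\}.\tag{5}$$

*Proof:* See Appendix B. ∎

Informally, (5) can fail only if the other $k-r$ datasets reproduce the gap of the pilot to a relative accuracy of order $1/A$. Each does so with probability of order at most $1/A$, whatever the size of that gap.

Let $\mathsf J(P)=\mathsf L(P)+\lambda\mathsf D_f(P\|Q)$ be the population objective, whose infimum is $\mathsf V(\mathsf L)$, and let
$$\mathsf W(P,P')=\frac1k\sum_{a=1}^k|\xi_a(P-P')| .$$

**Theorem 1.** *Under Assumption $(a)$, with probability at least $1-\delta/2$,*
$$\frac{\mathsf J(P_0)+\mathsf J(P_1)}2\le\mathsf V(\mathsf L)+\frac{7A}2\,\mathsf W(P_0,P_1)+\frac{Ak}{n}.\tag{6}$$

*Proof:* Fix $P$ with $\mathsf J(P)<\infty$. The optimality of $P_0$ and Lemma 2 give, respectively,
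$$\mathsf J(P_0)\le\mathsf J(P)+\xi_0(P_0-P),\tag{7}$$
$$\mathsf J(P_1)\le\mathsf J(P)+\bar\xi(P_0-P)-3A\,\mathsf S(P)+\bar\xi(P_1-P_0)+3A\,\mathsf S(P_1).\tag{8}$$
Since $\bar\xi-\xi_0=\frac1r\sum_{a=1}^r(\mathsf L_a-\bar{\mathsf L})$, it follows from (4) that
$$|(\bar\xi-\xi_0)(P_0-P)|\le\frac kr\,\mathsf S(P)\le\frac A2\,\mathsf S(P).$$
Therefore, on the event (5),
$$\xi_0(P_0-P)+\bar\xi(P_0-P)-3A\,\mathsf S(P)\le 2A/m .\tag{9}$$
The triangle inequality gives $|\bar\xi(P_1-P_0)|\le\mathsf W(P_0,P_1)$ and $\mathsf S(P_1)\le2\mathsf W(P_0,P_1)$. The last two terms in (8) thus sum to at most $7A\,\mathsf W(P_0,P_1)$.

Adding (7) and (8) and using (9) proves (6) with $\mathsf J(P)$ in place of $\mathsf V(\mathsf L)$. Now let $\mathsf J(P)$ decrease to $\mathsf V(\mathsf L)$ along a deterministic sequence. The events on which the resulting inequalities hold are nested, and each has probability at least $1-\delta/2$. The same is then true of their intersection. ∎

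The usual analysis of regularized empirical risk minimization leaves a fluctuation between the output and an unknown comparator, as in (7). That term is the reason for Bernstein conditions. In (6), the only remaining fluctuation is between two measures that the algorithm itself returns. The proof uses no property of $\mathsf D_f$, so it applies to any data-independent penalty, including the zero penalty.

**Theorem 2.** *Let $\eta\in(0,1]$ and $\gamma=49A^2/(\eta n)$. Under Assumptions $(a)$ and $(b)$, if $\lambda\ge\kappa_1\gamma$, then with probability at least $1-\delta$,*
$$\mathsf L(\bar P)-\frac\eta2\,\mathsf d(P_0,P_1)\le\inf_{P\in\triangle_Q(\mathcal M)}\big\{\mathsf L(P)+\lambda\mathsf D_f(P\|Q)\big\}+\gamma\Big(\kappa_0+k+\log\frac1\delta\Big).\tag{10}$$
*If Assumption $(c)$ also holds and $\eta=\alpha/5$, then on the same event, $\mathsf R(\bar P)$ is at most the right-hand side of (10).*

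*Proof:* Apply Lemma 5 of Appendix A with $t=\eta/(7A)$. With probability at least $1-\delta/2$,
$$7A\,\mathsf W(P_0,P_1)\le\eta\,\mathsf d(P_0,P_1)+\gamma\Big(\mathsf D(P_0\|Q)+\mathsf D(P_1\|Q)+\log\frac{2^{k+1}}\delta\Big).$$
By Assumption $(b)$, $\gamma\mathsf D(P_i\|Q)\le\lambda\mathsf D_f(P_i\|Q)+\gamma\kappa_0$ for $i\in\{0,1\}$. These $f$-divergences are finite, and they cancel upon substitution into (6). Inequality (10) follows because $\frac\gamma2(k+1)\log2+Ak/n\le\gamma k$.

Under Assumption $(c)$, let $u,v\in\mathcal Y$ and $s=\ell(u,y)-\ell(v,y)$. Then
$$\ell\Big(\frac{u+v}2,y\Big)\le\frac{\ell(u,y)+\ell(v,y)}2-\frac1\alpha\log\cosh\frac{\alpha s}2\le\frac{\ell(u,y)+\ell(v,y)}2-\frac{\alpha s^2}{10},$$
where the last step uses $\log\cosh t\ge2t^2/5$ for $|t|\le1/2$. The prediction of $\bar P$ is the mean of $\frac12(h(\theta,x)+h(\nu,x))$ under $P_0\otimes P_1$, and $\ell(\cdot,y)$ is convex. Jensen's inequality therefore gives $\mathsf R(\bar P)\le\mathsf L(\bar P)-\frac\alpha{10}\mathsf d(P_0,P_1)$. ∎

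For the relative entropy, take $k=1+\lceil\log(1/\delta)\rceil$, $\eta=\alpha/5$ and $\lambda=\gamma$, so that $\tau\le e$. On any set of models, a mixture of two Gibbs measures then satisfies
$$\mathsf R(\bar P)\le\inf_{P\in\triangle_Q(\mathcal M)}\Big\{\mathsf L(P)+C\,\frac{\mathsf D(P\|Q)+\log(2/\delta)}{\alpha n}\Big\}$$
with probability at least $1-\delta$, for an absolute constant $C$. This is the form of guarantee associated with $Q$-aggregation [12], obtained here from empirical risks alone.

Inequality (10) itself requires no curvature. In binary classification, draw one model from $P_0$ and one from $P_1$, and abstain at a cost of $(1-\eta)/2$ when their labels differ. The resulting risk equals the left-hand side of (10), which yields a fast rate with abstention of the kind found in [19].

## VI. Characterization of the Minimax Rate

The factor $\tau^2$ in Theorem 2 cannot be improved by any rule.

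**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that for all $k\ge2$, $m\ge1$, $M\ge2$ and $\delta\in(0,1/4)$, with $n=km$ and $\tau=\delta^{-1/(k-1)}$,*
$$C_1\min\Big\{\frac{\tau^2\log M}n,\ \frac{\sqrt M}n,\ \frac1{\sqrt{n\log(nM/\delta)}}\Big\}\le\varepsilon_k(n,M,\delta)\le C_2\,\frac{\tau^2\log(M/\delta)}n .\tag{11}$$
*In particular, if*
$$M\ge\max\{1/\delta,\ \tau^6\}\quad\text{and}\quad n\ge\tau^4(\log M)^2\log(nM),\tag{12}$$
*then, up to absolute constant factors,*
$$\varepsilon_k(n,M,\delta)\asymp\delta^{-2/(k-1)}\,\frac{\log M}n .\tag{13}$$

*Proof:* For the upper bound, apply Theorem 2 with the relative entropy, uniform $Q$, $\alpha=1/2$, $\eta=1/10$ and $\lambda=\gamma$. Taking $P$ to be a point mass on a best model bounds the excess risk by $\gamma(\log(M/\delta)+k)$.

Let $k_0=1+\lceil\log(1/\delta)\rceil$, which is at most $3\log(1/\delta)$. If $k\le k_0$, the upper bound follows. If $k>k_0$, merge the datasets into $k_0$ groups of $\lfloor k/k_0\rfloor$ datasets each and discard the rest. The empirical risks of the groups are functions of the table, at least $n/2$ data points remain, and $\delta^{-1/(k_0-1)}\le e\le e\tau$. The previous case then applies.

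The lower bound is proved in Appendix C-C.

Finally, (12) implies $\log(M/\delta)\le2\log M$ and $\tau^2\log M\le3\sqrt M$. It also implies $\tau^2\log(M)/n\le\sqrt{2/(n\log(nM/\delta))}$. Hence (11) gives (13). ∎

Three consequences follow.

First, Lemma 6 of Appendix C-B bounds the excess risk below by a constant times $\min\{1,\log(M/\delta)/n\}$, even for weights computed from the raw data. For each fixed $\delta$, two empirical risks therefore attain the unrestricted minimax rate for all $M$ and $n$. If $k\ge1+\log(1/\delta)$, they do so with constants independent of $\delta$.

Second, under (12), a bound $\varepsilon_k\le B\log(M)/n$ forces $k-1\ge2\log(1/\delta)/\log(CB)$ for an absolute constant $C$. A number of datasets of order $\log(1/\delta)$ is thus also necessary.

Third, every $f$ attains the upper bound in (11) when $\lambda$ is small enough. To see this, apply Theorem 2 with $(\kappa_0,\kappa_1)=(\log M,0)$. Take $P$ to be the mixture of a point mass on a best model and $Q$, with weights $1-1/n$ and $1/n$. Its divergence is finite and depends only on $f$, $n$ and $M$, so $\lambda$ can be fixed in advance to make $\lambda\mathsf D_f(P\|Q)\le1/n$.

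## VII. Conclusions

With a uniform reference measure and the pooled empirical risk, no choice of $f$ makes ERM-$f$DR optimal in probability. With two or more empirical risks, the average of a pilot solution and an extrapolated solution attains a fast rate for every $f$. The cost of observing $k$ empirical risks instead of the data is the factor $\delta^{-2/(k-1)}$, whose exponent is that of a squared Student quantile with $k-1$ degrees of freedom.

The rate is determined under (12), and for all parameters when $\tau$ is bounded. For other parameters the bounds need not match. The numerical constants have not been optimized.

## References

[1] F. Daunas, I. Esnaola, S. M. Perlaza, and G. Aminian, "Generalization error of $f$-divergence stabilized algorithms via duality," arXiv:2502.14544, 2025.

[2] F. Daunas, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Empirical risk minimization with $f$-divergence regularization," arXiv:2601.13191, 2026.

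[3] P. Alquier, "Non-exponentially weighted aggregation: Regret bounds for unbounded loss functions," in *Proc. ICML*, 2021.

[4] A. B. Tsybakov, "Optimal rates of aggregation," in *Proc. COLT*, 2003.

[5] M. M. Høgsgaard, P. Rebeschini, and T. Wegel, "Aggregation with exponential weights is optimal in expectation," arXiv:2607.02247, 2026.

[6] G. Lecué and S. Mendelson, "On the optimality of the aggregate with exponential weights for low temperatures," *Bernoulli*, vol. 19, 2013.

[7] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy $Q$-aggregation," *Annals of Statistics*, vol. 40, 2012.

[8] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *Advances in Neural Information Processing Systems*, 2007.

[9] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

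[10] V. Kanade, P. Rebeschini, and T. Vaškevičius, "Exponential tail local Rademacher complexity risk bounds without the Bernstein condition," *Journal of Machine Learning Research*, vol. 25, 2024.

[11] G. Lecué and S. Mendelson, "Aggregation via empirical risk minimization," *Probability Theory and Related Fields*, vol. 145, 2009.

[12] G. Lecué and P. Rigollet, "Optimal learning with $Q$-aggregation," *Annals of Statistics*, vol. 42, 2014.

[13] O. Wintenberger, "Optimal learning with Bernstein online aggregation," *Machine Learning*, vol. 106, 2017.

[14] D. Krueger *et al.*, "Out-of-distribution generalization via risk extrapolation (REx)," in *Proc. ICML*, 2021.

[15] M. Abeille and A. Lazaric, "Linear Thompson sampling revisited," *Electronic Journal of Statistics*, vol. 11, 2017.

[16] J. H. Abbott and J. I. Rosenblatt, "Two stage estimation with one observation on the first stage," *Annals of the Institute of Statistical Mathematics*, vol. 14, 1962.

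[17] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

[18] I. Csiszár, "Information-type measures of difference of probability distributions and indirect observations," *Studia Scientiarum Mathematicarum Hungarica*, vol. 2, 1967.

[19] O. Bousquet and N. Zhivotovskiy, "Fast classification rates without standard margin assumptions," *Information and Inference*, vol. 10, 2021.

[20] V. Korolev and I. Shevtsova, "An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums," *Scandinavian Actuarial Journal*, 2012.

## Appendix A. Preliminaries

The Berry–Esseen inequality is used in the following form [20]. Consider a sum of $N$ i.i.d. centered variables, each with variance $v>0$ and third absolute moment $\mu_3$. The distribution function of the standardized sum differs from the standard normal one by at most $\mu_3/(2v^{3/2}\sqrt N)$.

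**Lemma 4.** *Let $T$ be a sum of $m$ i.i.d. centered variables with values in $[-2,2]$, and let $T_1,\dots,T_p$ be independent copies of $T$. For all $c\ne0$ and $\omega\ge1$,*
$$\Pr[|T-c|\le\omega]\le\frac{17\,\omega}{|c|},\tag{14}$$
$$\Pr\Big[\sum_{a=1}^p|T_a-c|\le p\,\omega\Big]\le\Big(\frac{64\,\omega}{|c|}\Big)^p.\tag{15}$$

*Proof:* Inequality (14) is trivial unless $|c|\ge4\omega$. In that case, its event implies $|T|\ge3|c|/4\ge3$. This has probability zero if $m=1$ or if the summands have zero variance.

Otherwise, split $T=U_1+U_2$ into independent sums of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ terms. Their standard deviations satisfy $s_1\le s_2\le\sqrt2\,s_1$. Since $\mu_3\le2v$, every closed interval $I$ of length $2\omega$ satisfies
$$\Pr[U_i\in I]\le\frac{2\omega}{\sqrt{2\pi}\,s_i}+\frac2{s_i}\le\frac{3\omega}{s_i}.$$
On the event in (14), $|U_i|\ge3|c|/8$ for some $i$. For each $i$, this has probability at most $8s_i/(3|c|)$ by Markov's inequality. Conditioning on that sum and applying the interval bound to the other gives
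$$\Pr[|T-c|\le\omega]\le\frac{8\omega}{|c|}\Big(\frac{s_1}{s_2}+\frac{s_2}{s_1}\Big)\le\frac{17\,\omega}{|c|}.$$

Next, (14) yields
$$\mathbb E\,e^{-|T-c|/\omega}=\int_0^\infty e^{-s}\Pr[|T-c|\le s\omega]\,\mathrm ds\le\frac{17\,\omega}{|c|}\int_0^\infty e^{-s}\max\{s,1\}\,\mathrm ds=\frac{17(1+e^{-1})\,\omega}{|c|}.$$
By Markov's inequality, the probability in (15) is at most $(e\,\mathbb E\,e^{-|T-c|/\omega})^p$. Since $17(e+1)\le64$, (15) follows. ∎

**Lemma 5.** *For each $t\in(0,1]$, with probability at least $1-\delta/2$, all $P,P'\in\triangle_Q(\mathcal M)$ satisfy*
$$\mathsf W(P,P')\le t\,\mathsf d(P,P')+\frac{\mathsf D(P\|Q)+\mathsf D(P'\|Q)+\log(2^{k+1}/\delta)}{tn}.$$

*Proof:* Identify models with point masses. Fix $\theta$ and $\nu$, and let $U=\ell_\theta(Z)-\ell_\nu(Z)\in[-1,1]$. The inequality $e^s\le1+s+s^2$ on $[-1,1]$ gives
$$\mathbb E\,e^{\pm t(U-\mathbb EU)}\le e^{t^2\mathsf d(\theta,\nu)}.$$
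Moreover,
$$e^{tn\mathsf W(\theta,\nu)}\le\sum_{\sigma\in\{-1,1\}^k}\exp\Big(tm\sum_{a=1}^k\sigma_a\big(\xi_a(\theta)-\xi_a(\nu)\big)\Big).$$
By independence, the function $g=tn\mathsf W-t^2n\,\mathsf d$ satisfies $\mathbb E\,e^{g(\theta,\nu)}\le2^k$. Fubini's theorem and Markov's inequality give $\iint e^g\,\mathrm dQ\,\mathrm dQ\le2^{k+1}/\delta$ with probability at least $1-\delta/2$. On this event, the Donsker–Varadhan inequality yields
$$\iint g\,\mathrm dP\,\mathrm dP'\le\mathsf D(P\|Q)+\mathsf D(P'\|Q)+\log(2^{k+1}/\delta).$$
The claim follows because $\mathsf W(P,P')\le\iint\mathsf W(\theta,\nu)\,\mathrm dP(\theta)\,\mathrm dP'(\nu)$. ∎

## Appendix B. Proof of Lemma 3

Let $p=k-r$, so that $p\ge k/2$ by (4). Define
$$T_a=m\,\xi_a(P_0-P)\quad(0\le a\le k),\qquad\bar T=\frac1k\sum_{a=1}^kT_a .$$
Then
$$T_0=\frac1r\sum_{a=1}^rT_a,\qquad m\,\mathsf S(P)=\frac1k\sum_{a=1}^k|T_a-\bar T| .$$

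Condition on the first $r$ datasets. This fixes $P_0$ and $T_0$. The variables $T_{r+1},\dots,T_k$ are then i.i.d. sums of the form in Lemma 4, because $\int\ell_\theta(z)\,\mathrm d(P_0-P)(\theta)\in[-1,1]$ for every $z$.

Let $\omega=|T_0|/A$. If $\omega\le1$, then (5) holds. Suppose that $\omega>1$ and that (5) fails. Then $\sum_{a=1}^k|T_a-\bar T|<k\omega$, and consequently $|\bar T-T_0|<k\omega/r$. It follows that $\bar T$ lies within distance $\omega$ of one of the points
$$c_i=T_0+i\omega,\qquad i\in\mathbb Z,\quad|i|\le k/r .$$
These points are fixed under the conditioning. There are at most $2k+1\le4p+1\le5^p$ of them, and (4) gives $|c_i|\ge A\omega/2$. For a point $c_i$ within distance $\omega$ of $\bar T$,
$$\sum_{a=r+1}^k|T_a-c_i|\le k\omega+p\omega\le3p\omega .$$
Apply (15) with $3\omega$ in place of $\omega$, and take a union bound over $i$. The conditional probability that (5) fails is at most
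$$5^p\Big(\frac{384}A\Big)^p=\Big(\frac{0.48}\tau\Big)^p=\delta\,\big(0.48\,\tau^{(r-1)/p}\big)^p,$$
where the last equality uses $\delta=\tau^{-(p+r-1)}$.

By (3) and (4), $(r-1)/p\le4/A=1/(1000\tau)$. Hence $\tau^{(r-1)/p}\le e^{1/1000}$, and the last display is at most $\delta\,2^{-p}\le\delta/2$. Averaging over the first $r$ datasets completes the proof. ∎

## Appendix C. Proofs of the Lower Bounds

All constructions use $\mathcal X=[0,1]^M$, $h(j,x)=x_j$ and $Y=0$. The bounds therefore hold even for rules that know $h$. A problem is specified by the joint distribution of the losses $U_j=X_j^2\in[0,1]$.

With $c=1/\sqrt2$, it holds that $y^2\ge\frac12+2c(y-c)$ for all $y$. For $u\ge0$,
$$2c(\sqrt u-c)=\big(u-\tfrac12\big)-(\sqrt u-c)^2\ge\big(u-\tfrac12\big)-2\big(u-\tfrac12\big)^2 .$$
Thus, every probability vector $w$ satisfies
$$\mathsf R(w)\ge\frac12+\sum_{j=1}^Mw_j\Big(\mathbb E\big[U_j-\tfrac12\big]-2\,\mathbb E\big[(U_j-\tfrac12)^2\big]\Big).\tag{16}$$

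### A. Proof of Lemma 1

Let $\Delta=\frac1{136}\min\{M/m,\,m^{-1/2}\}$. Set $U_1=\frac12-\Delta+4\Delta\sqrt m\,\varsigma$, where $\varsigma$ is a uniform random sign, and set $U_j=\frac12$ for $j\ge2$.

By the Paley–Zygmund inequality and symmetry, an average of $m$ independent signs is at least $1/(2\sqrt m)$ with probability at least $3/32$. With probability at least $(3/32)^k$, model 1 is therefore strictly worse than every other model on every dataset. Monotonicity then gives $w_1\le1/M$. By (16), the excess risk is at least
$$\Delta-\frac{\Delta+34m\Delta^2}M\ge\frac\Delta4 .\qquad∎$$

### B. A Bound for Rules with Access to the Data

The rate in the next lemma is classical [4], [12]. A proof is included for the present setting.

**Lemma 6.** *Let $\delta<1/4$. For any weights computed from all $n$ data points, there is a problem in which the excess risk is at least $\frac1{32}\min\{1,\log(M/\delta)/n\}$ with probability greater than $\delta$.*

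*Proof:* Let $K=\max\{M,1/\delta\}$ and $q=\min\{1/2,\log(K)/(4n)\}$. Choose an index $J$ uniformly. Model $J$ always predicts $1/2$. Every other model independently predicts $1$ with probability $q$, and $1/2$ otherwise. By Jensen's inequality, the excess risk is at least $q(1-w_J)/2$.

Let $\mathcal T$ be the set of models that predict $1/2$ on all $n$ data points. Given the data, $J$ is uniform on $\mathcal T$. Each model other than $J$ belongs to $\mathcal T$ independently, with probability $(1-q)^n\ge K^{-1/2}$. Hence $\Pr[|\mathcal T|\ge2]$ is at least $1-e^{-(M-1)/\sqrt M}\ge1/2$ if $K=M$, and at least $\sqrt\delta$ otherwise. In both cases it exceeds $2\delta$.

Given $|\mathcal T|\ge2$, the event $w_J\le1/2$ has probability at least $1/2$. For some value of $J$, the excess risk is therefore at least $q/4$ with probability greater than $\delta$. The claim follows from $\log K\ge\frac12\log(M/\delta)$. ∎

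### C. Proof of the Lower Bound in Theorem 3

Let $p=k-1$, and let $\Delta$ be $e^{-27}$ times the minimum in (11). In particular, $\Delta\le1/16$. It is shown that $\varepsilon_k\ge\Delta/32$.

If $\Delta\le\log(M/\delta)/n$, this follows from Lemma 6. Otherwise, the definition of $\Delta$ forces $\tau>e$, and hence $p<\log(1/\delta)$. It may therefore be assumed that
$$n\Delta\ge p+\log M .\tag{17}$$
The remainder of the proof has three parts. The first defines a random problem with one good model. The second compares the empirical risks of that model with those of the others. The third shows that no rule can single it out often enough.

**First part: the problems.** Let
$$s^2=\Delta/4,\qquad b^2=n\Delta^2/p .$$
By (17), $b^2\ge\Delta$. Choose $J$ uniformly in $\{1,\dots,M\}$. For each $j\ne J$, independently choose $\mu_j$ uniformly in $[\Delta,4\Delta]$. Given these parameters, the losses on a data point are
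$$U_J=\tfrac12-\Delta+[\,bG_J\,],\qquad U_j=\tfrac12+\mu_j+[\,sG_j\,]\quad(j\ne J).$$
Here $G_1,\dots,G_M$ are independent standard normal variables, and $[\,\cdot\,]$ denotes clipping to $[-1/4,1/4]$. All losses lie in $[0,1]$, and the smallest risk is $\frac12-\Delta$.

In (16), the coefficient of $w_j$ for $j\ne J$ is at least $\mu_j-2\mu_j^2-2s^2\ge0$. The coefficient of $w_J$ is at least $-\Delta-2\Delta^2-2b^2\ge-4b^2$. For every choice of the parameters, it follows that
$$\mathsf R(w)-\min_j\mathsf L(j)\ge\Delta-4b^2w_J .\tag{18}$$

Since $s^2\le b^2\le e^{-54}/\log(nM/\delta)$, the probability that any of the $nM$ observed losses is clipped is at most
$$2nM\exp\big(-1/(32b^2)\big)\le\delta .\tag{19}$$
Until the last paragraph, the table is computed from the unclipped losses.

**Second part: a common component.** A column of the table lists the $k$ empirical risks of one model. Represent it by a pair $(u,v)\in\mathbb R\times\mathbb R^p$. The number $u$ is the average of the column minus $1/2$. The vector $v$ is $\sqrt m/s$ times the projection of the column on the orthogonal complement of $(1,\dots,1)$, written in a fixed orthonormal basis.

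Let $\varphi_t$ denote the density of $\mathcal N(0,t^2I_p)$. Given $J$, and after averaging over the $\mu_j$, the columns are independent. In each column, $u$ and $v$ are independent, with the following distributions:

- For $j\ne J$, $u$ is the sum of a uniform variable on $[\Delta,4\Delta]$ and an independent $\mathcal N(0,s^2/n)$ variable, and $v$ has density $\varphi_1$.
- For $j=J$, $u$ has distribution $\mathcal N(-\Delta,\Delta^2/p)$, and $v$ has density $\varphi_\rho$, where $\rho^2=b^2/s^2=4n\Delta/p$.

Set $t^2=1+\log(M)/(2p)$. By (17) and the definition of $\Delta$,
$$1\le\frac{\rho^2}{t^2}\le\frac{8n\Delta}{\log M}\le e^{-24}\tau^2 .\tag{20}$$
Consider the function
$$g(u,v)=\frac1\Delta\,\mathbb 1\{2\Delta\le u\le3\Delta\}\;\varphi_t(v)\,\mathbb 1\{\|v\|^2\le2pt^2\}.$$
Its integral is at least $1/2$ by Markov's inequality. Let $\Gamma$ be the probability measure with density proportional to $g$.

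For $j\ne J$, the density of $u$ on $[2\Delta,3\Delta]$ is at least
$$\frac{\Pr\big[|G_1|\le2\sqrt{n\Delta}\big]}{3\Delta}\ge\frac1{4\Delta}.$$
On the ball $\|v\|^2\le2pt^2$,
$$\frac{\varphi_1(v)}{\varphi_t(v)}=t^p\exp\Big(-\frac{\|v\|^2}2(1-t^{-2})\Big)\ge e^{-p(t^2-1)}=M^{-1/2}.$$
The distribution of such a column is therefore at least $q\,\Gamma$ as a measure, where $q=1/(8\sqrt M)$.

For $j=J$, the density of $u$ on $[2\Delta,3\Delta]$ is at least $e^{-8p}/(\Delta\sqrt{2\pi})\ge e^{-9p}/\Delta$. Since $\rho\ge t$, it also holds that $\varphi_\rho\ge(t/\rho)^p\varphi_t$ everywhere. By (20) and $\tau^{-p}=\delta$,
$$\tfrac12\,(e^{-9}t/\rho)^p\ge\tfrac12\,e^{3p}\delta\ge8\delta .$$
The distribution of column $J$ is therefore at least $8\delta\,\Gamma$ as a measure.

**Third part: indistinguishability.** By these two bounds, the joint distribution of $J$ and the table can be generated as follows. After drawing $J$, mark column $J$ with probability $8\delta$, and independently mark every other column with probability $q$. Draw the marked columns from $\Gamma$, and the unmarked columns from their respective residual distributions, all independently.

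Let $\mathcal T$ be the set of marked columns. For a set $\mathcal B$ and an index $j\in\mathcal B$,
$$\Pr[J=j,\ \mathcal T=\mathcal B]=\frac{8\delta}M\,q^{|\mathcal B|-1}(1-q)^{M-|\mathcal B|}.$$
Neither this probability nor the conditional distribution of the table depends on which $j\in\mathcal B$ is chosen. Hence, given the table, the set $\mathcal T$, and the event $J\in\mathcal T$, the index $J$ is uniform on $\mathcal T$. Every rule thus satisfies
$$\mathbb E[w_J\mid J\in\mathcal T]\le\mathbb E\Big[\frac1{1+\mathrm{Bin}(M-1,q)}\Big]\le\frac1{Mq}=\frac8{\sqrt M}.$$
By Markov's inequality, $w_J\le16/\sqrt M$ with unconditional probability at least $4\delta$.

By (19), the same event has probability at least $3\delta$ when the rule receives the actual table. On that event, (18) and $\Delta\le e^{-27}\sqrt M/n$ show that the excess risk is at least
$$\Delta-\frac{64\,n\Delta^2}{\sqrt M}\ge\frac\Delta2 .$$
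This probability is an average over the parameters $J$ and $(\mu_j)$. For some fixed choice of them, the excess risk is therefore at least $\Delta/2$ with probability at least $3\delta$. Hence $\varepsilon_k\ge\Delta/2$, which completes the proof. ∎
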